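\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\be}{\mathbf{e}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\boldsymbol{\gamma}}\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\dist}{dist}

\title{Reach-avoid games between one attacker and many stronger\\
damped double integrator defenders are PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

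\begin{document}
\maketitle

\begin{abstract}
This paper studies a reach-avoid game in which one attacker faces $N$ identical defenders, all with damped double integrator dynamics. Each defender has a larger acceleration bound than the attacker, there are no obstacles, and the target may be a single point. Under simple motion, the game with a point target is decided by comparing arrival times. We prove that with inertia, and with $N$ part of the input, determining the winner is PSPACE-hard. This holds for all fixed rational values of the damping factor and of the two acceleration bounds, and in every fixed dimension $d\ge2$. For a point target, the problem is PSPACE-complete when one side is promised to win with a margin, and the horizon and the inverse margin are given in unary. The proof uses the cusp of the multiple reachable region to build a defender that can intercept at either of two places but must choose by a prescribed time. As consequences, no bounded coalition of defenders suffices in general, and the attacker can win although its open-loop dominance region misses the target.
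\end{abstract}

\section{Introduction}
Reach-avoid games model the protection of a place against an intruder. An attacker tries to arrive at a target, and a team of defenders tries to intercept it first. The basic question is which side wins from a given initial state. The Hamilton-Jacobi-Isaacs equation answers it in principle, but its dimension grows with the number of players. Multiplayer games are therefore usually treated with the dominance regions of Isaacs \cite{Isaacs}.

For simple motion and faster defenders in free space, this method is exact. A defender can confine the attacker to its initial dominance region \cite{Dorothy,Huang}, and a team wins precisely when the intersection of these regions misses the target \cite[Lemma~2]{Zhao}. A point target thus never needs more than one defender. Yan et al.\ \cite{Yan} showed that three suffice for a half-space in $\mathbb R^3$, and Zhao and Ji \cite{Zhao} derived the bound $d$ for convex targets in $\mathbb R^d$ from Helly's theorem. They also showed that such bounds fail for sufficiently slow defenders, for targets with many components, and among obstacles. Tractable one-attacker subgames are what allows a large game to be treated by matching \cite{Chen,Yan}. The hardness results known to us rely on further features: many attackers \cite{Yan}, polyhedral obstacles in space \cite{Reif}, or players confined to prescribed domains \cite{Abel}.

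Real vehicles have inertia, and several works pursue the same program for second-order models. Coon and Panagou \cite{Coon} combined one-on-one capture conditions for double integrators with matching. Li et al.\ \cite{Li} treated pursuit-evasion with damping. Lyu et al.\ \cite{Lyu} studied the one-on-one reach-avoid game for damped double integrators. They found a multiple reachable region (MRR), whose points a player reaches with constant full thrust at three different times, and they proposed strategies that satisfy a necessary condition for optimality. One case they left open is an attacker whose path crosses positions where the defender could intercept it. These works do not settle whether the one-attacker subgame remains tractable when there are many defenders.

This paper shows that it does not, unless P${}={}$PSPACE. The main contributions are as follows. (1) Determining the winner between one attacker and $N$ identical stronger defenders in free space is proved PSPACE-hard. For a point target, the version with a winning margin and a horizon given in unary is PSPACE-complete. (2) Two effects of inertia are identified. Fast defenders can confine the attacker to a branching maze, and a defender whose MRR has a cusp near the target can be forced to choose between two interception points by a prescribed time. (3) The number of defenders needed against one attacker is shown to be unbounded even for a point target, and the attacker is shown to win from states where its open-loop dominance region misses the target.

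The logical part of the reduction borrows the variable gadgets used for the game of geography \cite{Schaefer} and, from constraint logic \cite{Hearn}, the idea of a resource that serves one of two places. The interception points are positioned using the neighborliness of the moment curve \cite{Gale}. The new part is the realization of these devices by unconstrained defenders.

Section~\ref{sec:problem} formulates the game. Section~\ref{sec:main} states the main theorems and gives the reduction. Consequences are drawn in Section~\ref{sec:cons}, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}
An attacker $A$ and defenders $1,\dots,N$ move in the plane according to
\begin{equation}\label{eq:dyn}
\dot\bx_i=\bv_i,\qquad \dot\bv_i=-\mu\bv_i+\bu_i,\qquad i\in\{A,1,\dots,N\}.
\end{equation}
The controls are measurable, with $\|\bu_A\|\le u_{Am}$ and $\|\bu_j\|\le u_{Dm}$ for $j=1,\dots,N$. Here $0<u_{Am}<u_{Dm}$ and $\mu\ge0$. The defenders do not obstruct one another, and capture means $\bx_A=\bx_j$ for some $j$. With $\phi(t)=\int_0^te^{-\mu s}ds$,
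\begin{equation}\label{eq:sol}
\bx_i(t)=\bx_{i0}+\phi(t)\bv_{i0}+\int_0^t\phi(t-s)\bu_i(s)\,ds .
\end{equation}
The positions available to a defender at time $t$ therefore fill the disc with center $\bx_{j0}+\phi(t)\bv_{j0}$ and radius $u_{Dm}\int_0^t\phi$. We call it the \emph{reachable disc}; its boundary is the isochrone of \cite{Lyu}.

The target is a fixed closed set $\Omega$ with
\begin{equation}\label{eq:target}
\mathbf 0\in\Omega\subseteq\{[x,y]^T:\ 2x+y\le0\}.
\end{equation}
This includes the point target $\{\mathbf 0\}$ of \cite{Lyu}. After a rigid motion, it includes every nonempty compact set and every nonempty closed convex set other than the plane.

Strategies are non-anticipative \cite{Elliott}: the control of one side up to time $t$ depends only on the control of the other side up to time $t$. The strategies built in the reduction never use the current value of the opponent's control.

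\begin{definition}[Winning with a margin]
Let $K$ be a positive integer. The attacker \emph{$K$-wins} if it has a strategy that, against all controls of the defenders, reaches $\Omega$ by time $K$ and until then stays at distance at least $1/K$ from every defender. The defenders \emph{$K$-win} if they have a strategy that, against every control of the attacker, captures by time $K$ and until then keeps the attacker at distance at least $1/K$ from $\Omega$.
\end{definition}

The two cases exclude each other, as shown in Appendix~\ref{app:member}.

\begin{definition}[Decision problem]
The parameters $u_{Am},u_{Dm},\mu$ and the target are fixed. An instance of \textsc{Winner} consists of $K$, written in unary, and the initial positions and velocities of the $N+1$ players, with rational coordinates of absolute value at most $K$. It is promised that one side $K$-wins, and the task is to determine which.
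\end{definition}

Since $K$ is unary, hardness of this problem cannot come from exponentially long plays or exponentially small distances.

\section{Complexity of Determining the Winner}\label{sec:main}
In this section the main results are stated, and the truth problem for quantified Boolean formulas, which is PSPACE-complete \cite{Stockmeyer}, is reduced to \textsc{Winner}.

\begin{theorem}\label{thm:hard}
Fix rational numbers $u_{Dm}>0$, $\mu\ge0$ and $k\in(0,1/2]$. From a quantified Boolean formula $\varphi$ one can compute in polynomial time an instance with the following property. For every target satisfying \eqref{eq:target} and every $u_{Am}\in[ku_{Dm},(1-k)u_{Dm}]$, the defenders $K$-win if $\varphi$ is true, and the attacker $K$-wins if $\varphi$ is false. The attacker starts at rest, and if $\mu>0$, every defender starts below its top speed $u_{Dm}/\mu$.

In particular, \textsc{Winner} is PSPACE-hard for every fixed $u_{Am}\in(0,u_{Dm})$.
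\end{theorem}

\begin{theorem}\label{thm:member}
Let $u_{Am},u_{Dm},\mu$ be rational. Suppose that the distance from a rational point to $\Omega$ can be computed to any given number of binary places in polynomial space, as it can for $\Omega=\{\mathbf 0\}$. Then \textsc{Winner} is in PSPACE, and hence is PSPACE-complete.
\end{theorem}

\begin{theorem}\label{thm:dim}
Theorems~\ref{thm:hard} and~\ref{thm:member} hold in $\mathbb R^d$ for each fixed $d\ge3$, with $x,y$ in \eqref{eq:target} denoting the first two coordinates.
\end{theorem}

Theorems~\ref{thm:member} and~\ref{thm:dim} are proved in Appendices~\ref{app:member} and~\ref{app:dim}. The rest of this section proves Theorem~\ref{thm:hard}.

\subsection{Normalized Game and Interception}
Until Section~\ref{sec:damping} we work in the \emph{normalized game}. There $\mu=0$, the defenders' bound is a fixed integer $U\ge48$, and the attacker's bound is $U-12$. A defender's reachable disc has radius $Ut^2/2$. The attacker's winning strategies will use accelerations of norm at most $36$.

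Point capture is a condition of codimension two. The first lemma replaces it by a sign condition: an attacker cannot change the side on which it is going to pass a defender.

Let $\by(t)$ be an admissible trajectory of a defender, called its \emph{nominal trajectory}. Put
\[
\bz=\bx_A-\by,\qquad \bZ(t,s)=\bz(t)+(s-t)\dot\bz(t).
\]
Thus $\bZ(t,s)$ is the relative position at time $s$ if both players coast from time $t$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\bZ(t,s)=\bz(s)-\int_t^s(s-r)\ddot\bz(r)\,dr .
\end{equation}

\begin{lemma}\label{lem:intercept}
Let $\be,\bn$ be orthonormal and $0\le t_0\le T-1$. The defender has a strategy that follows $\by$ until $t_0$ and captures, at a time in $[T-\frac12,T+\frac12]$, every attacker whose trajectory satisfies the following two conditions.
\begin{enumerate}
\item[(i)] For each $t\in[t_0,T+\frac12]$, $\be^T\dot\bz(t)\ne0$, and the zero $s(t)$ of $\be^T\bZ(t,\cdot)$ satisfies $|s(t)-T|<\frac12$.
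\item[(ii)] The function $f(t)=\bn^T\bZ(t,s(t))$ satisfies $f(t_0)\ge0$, and $f(t)\le0$ whenever $s(t)=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The continuous function $s(t)-t$ is positive at $t_0$ and negative at $T+\frac12$. Let $t_1$ be its first zero. By (ii), $f$ vanishes at some $t\in[t_0,t_1]$, and there $s(t)\ge t$. Hence the compact set
\[
\{(t,s):\ t_0\le t\le s,\ |s-T|\le\tfrac12,\ \bZ(t,s)=\mathbf 0\}
\]
is nonempty. The defender follows $\by$ until the first time $t_c$ that occurs in this set, and takes the least corresponding $s$.

Let $\lambda^2=U/(U-12)$, $\lambda>1$. On $[t_c,s]$ the defender applies $\lambda^2\bu_A(s-\lambda(s-t))$ if the argument is at least $t_c$, and $\mathbf 0$ otherwise. This control is admissible and uses only past values of $\bu_A$. By a change of variable, it has the same integral as $\bu_A$ against the weight $s-t$ on $[t_c,s]$. The actual relative position at time $s$ is therefore $\bZ(t_c,s)=\mathbf 0$.
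\end{proof}

\subsection{Confining the Attacker to a Maze}
Let $M$ be a multiple of $10$, and set
\[
H=M^{16},\qquad E=M^{136},\qquad L=M^{160},\qquad \beta=1/100 .
\]
Asymptotic notation refers to $M\to\infty$, with constants depending only on $U$. All statements below are for $M$ larger than a constant depending on $U$.

\begin{definition}[Maze]\label{def:maze}
A maze is a directed graph whose nodes are points of the plane, arranged in layers at the times $0,H,2H,\dots,T_e$, where $L<T_e\le L+MH$. It satisfies the following conditions.
\begin{enumerate}
\item Each node is ordinary, a goal or a door. An \emph{ordinary} node has ordinate $H(1+h/M)$, where $h\in\{0,\dots,M\}$ is its \emph{level}. A \emph{goal} lies at the origin. A \emph{door} at time $L+\zeta MH$ lies at
\begin{equation}\label{eq:door}
H\,[\,1+\zeta^3,\ -1+\beta\zeta^4\,]^T .
\end{equation}
\item Doors and goals occur only after time $L$, and any two consecutive layers together contain at most one of them. The nodes of a layer have a common abscissa, which is $H$ if they are all ordinary.
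\item Edges join consecutive layers. Each connected component of the edges between two layers is a single edge, a \emph{fork} (two edges with a common start) or a \emph{merge} (two edges with a common end). Of any two components, one lies above the other in both layers. Doors and goals belong only to single edges.
\item The first layer has one node, from which all nodes are reachable. The nodes without a successor are exactly the goals.
\end{enumerate}
\end{definition}

We regard an edge as a point moving at constant velocity between its two nodes. At each time the maze is then a finite set on a vertical line. Its points have norm less than $3H$ and speed less than $4$, and different components are at least $H/M$ apart. Every node other than a goal satisfies $2x+y\ge H$. Hence
\begin{equation}\label{eq:far}
\text{an edge that does not end in a goal stays at distance at least $H/\sqrt5$ from $\Omega$.}
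\end{equation}

The attacker starts at rest at the first node. A \emph{route} $\bg(t)=[\gamma_x(t),\gamma_y(t)]^T$ is a path from that node to a goal. The attacker \emph{follows} the route if
\begin{equation}\label{eq:follow}
\bx_A(T)=\bg(T),\qquad \bv_A(T)=[\gamma_y(T)/H,\,0]^T
\end{equation}
at every positive integer time $T$, and $\bx_A$ is a cubic polynomial between consecutive integer times. These velocities have norm at most $2$, so the acceleration is at most $6\cdot4+6\cdot2=36$. Also $\|\bx_A-\bg\|\le36/8<5$ at all times. The attacker need not select an edge before it leaves the preceding node.

\begin{lemma}\label{lem:sweep}
For every maze there are $M^{O(1)}$ defenders, called \emph{sweepers}, and a number $\epsilon_0\in(0,1)$ with $1/\epsilon_0=M^{O(1)}$, such that the following hold.
\begin{enumerate}
\item[(a)] An attacker following a route stays at distance at least $\epsilon_0$ from all sweepers, whatever their controls.
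\item[(b)] The sweepers have strategies under which an attacker that is farther than $1$ from the maze at an integer time $T\le T_e$ is captured by time $T+\frac12$.
\end{enumerate}
\end{lemma}

The sweepers work in pairs that fly toward each other. The attacker must pass to the right of one and to the left of the other. This is impossible near the ordinate where the two meet, but elsewhere the velocity \eqref{eq:follow} carries the attacker across between the two encounters.

\begin{proof}
Put
\[
B=U(T_e+1)^2,\qquad \chi=\frac1{8H},\qquad \delta=\frac{\chi}{4B},\qquad W=B^{10},\qquad \epsilon_0=\frac{\chi}{6W}.
\]
On $[0,T_e+1]$, every attacker has $\|\bx_A\|,\|\bv_A\|\le B$, and every reachable disc has radius at most $B/2$. Note that $B^3/W=o(\chi)$.

Write $\{\xi_T\}\times Y_T$ for the maze at time $T$. Take one sweeper for each integer $T\in[1,T_e]$, each sign $\sigma=\pm1$, and each $p\in\delta\mathbb Z\cap[-B,B]$ with $\dist(p,Y_T)\ge\frac12$. Its nominal trajectory, which also fixes its initial state, is
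\[
\by(t)=\Big[\,\xi_T+\frac{\sigma\chi}{W}+\frac pH(t-T)+\frac{\sigma U}{2}(t-T)^2,\ \ p+\sigma W(t-T)\Big]^T .
\]
Let $\bn=[\sigma,0]^T$ and $\be=[0,1]^T$. Let $[x,y]^T$ and $[v_x,v_y]^T$ be the attacker's position and velocity at time $T$. For $t=T+\sigma w/W$ with $|w|\le4B$,
\begin{equation}\label{eq:local}
\begin{aligned}
W\bn^T\bz(t)&=\sigma W(x-\xi_T)+(v_x-p/H)w-\chi+O(B^2/W),\\
\be^T\bz(t)&=y-p-w+O(B^2/W).
\end{aligned}
\end{equation}

(a) The sweeper's reachable disc has radius $r=Ut^2/2$ and center $\by(t)-r\bn$. If $|t-T|\ge4B/W$, comparing ordinates shows that the attacker is at distance at least $B$ from it. This covers all sweepers whose time $T$ is after the end of the route.

Otherwise \eqref{eq:follow} gives $x=\xi_T$ and $(v_x-p/H)(y-p)=(y-p)^2/H\ge2\chi$. Write $\Delta=\be^T\bz(t)$. Then \eqref{eq:local} yields $W\bn^T\bz(t)\ge\chi/2-2B|\Delta|$. Since $1\le r\le B$,
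\[
\|\bz+r\bn\|^2-r^2\ \ge\ \frac{r\chi}{W}-\frac{4rB|\Delta|}{W}+\Delta^2
\ \ge\ \frac{r\chi}{W}-\frac{4r^2B^2}{W^2}\ \ge\ \frac{r\chi}{2W}\ \ge\ (r+\epsilon_0)^2-r^2 .
\]
So the attacker is at distance at least $\epsilon_0$ from the disc.

(b) Each sweeper uses Lemma~\ref{lem:intercept} with $t_0=0$. We have $|\be^T\dot\bz|\ge W-B$, and \eqref{eq:taylor} gives $|\be^T\bZ(t,T)|\le3B$. Hence $|s(t)-T|\le4B/W$, and (i) holds. The attacker starts at rest and $\bn^T\dot\bz=O(B)$, so
\[
f(0)=UT^2/2+\sigma(\xi_0-\xi_T)+o(1)\ \ge\ 24T^2-4T-o(1)>0 .
\]
If $s(t)=t$, then $\be^T\bz(t)=0$, and \eqref{eq:local} gives $Wf(t)=g+O(B^3/W)$, where
\[
g=\sigma W(x-\xi_T)+(v_x-p/H)(y-p)-\chi .
\]
The sweeper therefore captures whenever $g\le-\chi/2$.

Suppose the attacker is farther than $1$ from the maze at time $T$. Choose $\sigma$ with $\sigma(x-\xi_T)\le0$. If $\dist(y,Y_T)\ge\frac34$, some sweeper has $|y-p|\le\delta$, and then $g\le2B\delta-\chi=-\chi/2$. Otherwise $|x-\xi_T|\ge\frac14$, and every sweeper with this $T$ and $\sigma$ has $g\le-W/4+4B^2<-\chi/2$.
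\end{proof}

The attacker \emph{visits} a node if it is within distance $1$ of that node at the time of its layer.

\begin{lemma}\label{lem:track}
Suppose the attacker is within distance $1$ of the maze at the times $0,1,\dots,T$. Then its speed is $O(\sqrt H)$ on $[0,T+3]$, and the nodes visited up to time $T$ form a path. At each integer time up to $T$ that lies between two layers, it is within distance $1$ of the component leaving the last visited node.
\end{lemma}

\begin{proof}
Between integer times the attacker is within $U/8$ of the chord, so $\|\bx_A\|\le4H$ on $[0,T]$. Let $w$ be its speed at a time $t\le T$. It starts at rest, so $w/U\le t$, and its displacement over $[t-w/U,t]$ is at least $w^2/(2U)$. Hence $w\le4\sqrt{UH}$, and the speed grows by at most $3U$ on $[T,T+3]$.

In one unit of time, the attacker and the maze thus move by $O(\sqrt H)=o(H/M)$. So the attacker cannot change component between two layers, and it cannot remain near the maze after visiting a goal. In a single edge, a fork or a merge, every start node is joined to every end node. The visited nodes therefore form a path.
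\end{proof}

\subsection{Guards at the Cusp of the Multiple Reachable Region}
The second kind of defender is responsible for two doors. We say that it has \emph{abandoned} a door at a given time if no continuation of its control brings it within distance $6$ of the moving point of an edge incident to that door. This is determined by its state at that time. We say that it \emph{shuts} a door with layer time $T$ if it uses a strategy that captures, by time $T+\frac12$, every attacker visiting the door with speed at most $H$.

\begin{lemma}\label{lem:guard}
For any two doors of a maze and any \emph{deadline} $j\in\{1,\dots,M\}$, there is an initial state of a defender, called a \emph{guard}, with the following properties.
\begin{enumerate}
\item[(a)] Whatever its control, it never comes within distance $6$ of the moving point of an edge incident to neither door.
\item[(b)] Whatever its control, at time $(j+\frac1{10})E$ it has abandoned at least one of the two doors.
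\item[(c)] It has a control on $[0,(j-\frac1{10})E]$ after which it can shut whichever of the two doors it chooses.
\end{enumerate}
The initial state has norm $M^{O(1)}$ and can be computed to any inverse polynomial accuracy in polynomial time.
\end{lemma}

The proof is given in Appendix~\ref{app:guard}.

\begin{remark}
To leading order, the guard's three reaching times at the origin all equal $L$. In other words, the maze lies at a cusp of its MRR, one of the points $\bx_{u1},\bx_{u2}$ of \cite{Lyu}. There the isochrone is nearly stationary, and it can be made to touch the maze at two chosen doors only. Both doors are at the limit of the guard's reach and require slightly different thrust directions. Postponing the choice therefore uses up the guard's spare reach at a fixed rate, and the amount of spare reach sets the deadline.
\end{remark}

\subsection{Winning Strategies}\label{sec:reduction}
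Let $\varphi=Q_1X_1\cdots Q_qX_q\,\psi$, where $\psi$ is a conjunction of nonempty clauses. After adding the clauses $X_j\vee\neg X_j$, every literal occurs in some clause. We take $M$ to be a sufficiently large constant multiple of the length of $\varphi$. A \emph{lane} is a chain of nodes, which keeps its level unless stated otherwise.

\emph{The maze before time $L$.} The main lane starts at level $q+2$. For each universal variable $X_j$, it forks at time $(j-\frac15)E$ into lanes at levels $q+1$ and $q+3$, labeled $X_j$ and $\neg X_j$. At time $(j+\frac15)E$ each of these forks again. One branch keeps its level. The other becomes the \emph{exit lane} of its label, at level $j$ for $X_j$ and at level $2q+4-j$ for $\neg X_j$. In the next step the two inner branches merge into the main lane. Earlier exit lanes lie farther out, so nothing crosses.

\emph{The maze after time $L$.} The lanes continue as follows.
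\begin{enumerate}
\item The exit lane of $\ell$ passes a door $\mathrm{exit}(\ell)$ and ends in a goal.
\item For each literal $\ell$, a branch of the main lane passes a door $\mathrm{trunk}(\ell)$. It then divides into one branch for each clause $C\ni\ell$, which passes a door $\mathrm{leaf}(\ell,C)$ and ends in a goal.
\item For each clause $C$, a branch of the main lane passes in succession the doors $\mathrm{check}(\ell,C)$, $\ell\in C$, and ends in a goal.
\end{enumerate}
These trees are drawn depth first, and only the lowest lane acts. It either forks off a branch one level down, or descends to a door and returns, or moves to a goal and ends. The last branch of a lane is the lane itself, and an ordinary layer is inserted after each goal except the last. The number of steps is linear in the length of $\varphi$, and Definition~\ref{def:maze} is satisfied.

The team consists of the sweepers of this maze and the guards in Table~\ref{tab:guards}. Each door belongs to exactly one guard.

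\begin{table}[ht]
\centering
\caption{The guards}\label{tab:guards}
\begin{tabular}{lll}
\toprule
One guard for each & Doors & Deadline\\
\midrule
existential variable $X_j$ & $\mathrm{trunk}(X_j)$, $\mathrm{trunk}(\neg X_j)$ & $j$\\
literal $\ell$ of a universal variable $X_j$ & $\mathrm{exit}(\ell)$, $\mathrm{trunk}(\ell)$ & $j$\\
occurrence $\ell\in C$ & $\mathrm{leaf}(\ell,C)$, $\mathrm{check}(\ell,C)$ & $q+1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:normal}
Consider this initial state in the normalized game. If $\varphi$ is true, the defenders can capture by time $T_e+1$ while keeping the attacker at distance at least $1$ from $\Omega$. If $\varphi$ is false, the attacker can reach the origin by time $T_e$, with acceleration at most $36$, while staying at distance at least $\epsilon_0$ from all defenders.
\end{proposition}

\begin{proof}
Suppose $\varphi$ is true. The sweepers use Lemma~\ref{lem:sweep}(b). The guards start with the controls of Lemma~\ref{lem:guard}(c), and they assign a value to $X_j$ at time $(j-\frac1{10})E$.

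If $X_j$ is existential, its value is given by a winning strategy of the existential player in $\varphi$, and its guard shuts the trunk door of the true literal. If $X_j$ is universal and the attacker visits the lane labeled $\ell$, then $\ell$ is set to false. The two guards of $X_j$ shut $\mathrm{exit}(\ell)$ and $\mathrm{trunk}(\neg\ell)$. At time $(q+\frac9{10})E$, the guard of each occurrence $\ell\in C$ shuts $\mathrm{check}(\ell,C)$ if $\ell$ is true, and $\mathrm{leaf}(\ell,C)$ otherwise. Once the attacker has left the maze or entered an exit lane, the remaining choices are arbitrary.

Every path of visited nodes that reaches the predecessor of a goal contains a shut door. Indeed, the exit lane of $\ell$ is entered only from the lane labeled $\ell$, so $\mathrm{exit}(\ell)$ is shut. On a branch of a literal, the trunk door or the leaf door is shut. On the branch of a clause, some literal is true, and its check door is shut.

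Let $T$ be the first integer time at which the attacker is farther than $1$ from the maze or visits a shut door. By Lemma~\ref{lem:track} and the preceding paragraph, $T$ exists and $T\le T_e$. Moreover, at earlier integer times the attacker is within distance $1$ of edges that do not end in a goal. By \eqref{eq:far} and the speed bound, its distance from $\Omega$ is at least $H/\sqrt5-O(\sqrt H)\ge1$ up to time $T+2$. It is captured by time $T+\frac12$, by a sweeper or by the guard of the shut door.

Now suppose $\varphi$ is false. By Lemmas~\ref{lem:sweep}(a) and~\ref{lem:guard}(a), it suffices for the attacker to follow a route all of whose doors have been abandoned. It assigns the variables in order, maintaining the property that the trunk door of each false literal is abandoned.

If $X_j$ is existential, one of its two trunk doors is abandoned at time $(j+\frac1{10})E$, by Lemma~\ref{lem:guard}(b). The attacker sets the corresponding literal to false. If $X_j$ is universal, the attacker takes its value from a winning strategy of the universal player and enters the lane of the false literal $\ell$. All earlier values are known by then. If $\mathrm{exit}(\ell)$ is abandoned at time $(j+\frac1{10})E$, the attacker takes that exit and wins. Otherwise $\mathrm{trunk}(\ell)$ is abandoned, and it returns to the main lane.

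If no exit is taken, some clause $C$ has only false literals. Consider the time $(q+\frac{11}{10})E<L$. If $\mathrm{leaf}(\ell,C)$ is abandoned for some $\ell\in C$, the attacker takes the route through $\mathrm{trunk}(\ell)$ and this door. Otherwise, by Lemma~\ref{lem:guard}(b), all doors $\mathrm{check}(\ell,C)$ are abandoned, and it takes the branch of $C$.
\end{proof}

\subsection{Damping and Rational Data}\label{sec:damping}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose an integer $U\ge37/k$ and take the initial state of Proposition~\ref{prop:normal}. Put $\varepsilon=\epsilon_0/(4(T_e+2)^2)$. Round each defender's initial position and velocity to rational vectors within distance $\varepsilon/100$. The attacker's initial state is already rational. Let $\bar V=M^{O(1)}$ be an integer exceeding every initial speed by at least $(U+1)(T_e+2)$.

In the game \eqref{eq:dyn}, take as units of time and length
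\[
\tau_0=\frac{\varepsilon}{2(1+\mu)\bar V},\qquad l_0=\frac{u_{Dm}\tau_0^2}{U+\varepsilon},
\]
and use the rounded state in these units. The defenders' bound becomes $U+\varepsilon$, and the attacker's bound lies in $[37,U-36]$. The damping factor becomes $\mu\tau_0$. Up to time $T_e+2$ all speeds are at most $\bar V$, so the damping term has norm at most $\varepsilon/2$. In particular, for $\mu>0$ the defenders start below their top speed.

Each player can cancel its own damping. Hence the attacker can realize any acceleration of norm at most $36$, and its acceleration never exceeds $U-12$. A defender can realize any acceleration of norm at most $U+\varepsilon/2$, and its acceleration never exceeds $U+2\varepsilon$.

If $\varphi$ is true, each defender simulates its normalized strategy against the attacker's actual acceleration. On $[0,\frac12]$ it adds the cubic correction that removes its rounding error. This needs an extra acceleration of at most $(24+8)\varepsilon/100<\varepsilon/2$. From time $\frac12$ on it coincides with its simulated copy, and the captures given by Lemma~\ref{lem:intercept} occur no earlier than that.

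If $\varphi$ is false, the attacker plays against simulated defenders. These start from the unrounded states and use the actual accelerations projected onto the disc of radius $U$. Each stays within $2\varepsilon(T_e+2)^2=\epsilon_0/2$ of the actual defender. The attacker therefore reaches the origin with clearance $\epsilon_0/2$.

The number of defenders, all coordinates, $T_e\tau_0$ and $1/(\epsilon_0l_0)$ are bounded by polynomials in $M$. So $K=M^{O(1)}$ suffices, and the instance is computable in polynomial time.
\end{proof}

\section{Consequences}\label{sec:cons}
In this section, rational parameters $0<u_{Am}<u_{Dm}$, $\mu\ge0$ and a target satisfying \eqref{eq:target} are fixed. The first consequence is that the coalition bounds of simple motion have no counterpart under \eqref{eq:dyn}.

\begin{corollary}
For every $N_0$ there are an initial state and an integer $K$ such that the whole team $K$-wins, while against every subteam with fewer than $N_0$ members the attacker $K$-wins with an open-loop control.
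\end{corollary}

\begin{proof}
Apply the construction to the true formula $\exists X_1\cdots\exists X_{N_0}\,(X_1\wedge\dots\wedge X_{N_0})$. The route of the clause $X_j$ has a single door, and these $N_0$ doors belong to different guards. A smaller subteam omits one of these guards. The attacker follows the corresponding route, which is safe by Lemmas~\ref{lem:sweep}(a) and~\ref{lem:guard}(a) and the estimate in Section~\ref{sec:damping}.
\end{proof}

The \emph{open-loop dominance region} is the set of points that the attacker can reach, with a control fixed in advance, without being captured under any controls of the defenders. For simple motion, Huang et al.\ \cite{Huang} used an obstacle to show that a faster defender may be unable to confine the attacker to this region. With inertia and many defenders, no obstacle is needed.

\begin{corollary}
In every instance constructed for Theorem~\ref{thm:hard}, the open-loop dominance region is at distance at least $1/K$ from $\Omega$. This includes the instances in which the attacker $K$-wins.
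\end{corollary}

\begin{proof}
Fix the attacker's control, and let the sweepers act as before. If the attacker visits a door before leaving the maze, let the guard of the first such door shut it. Every route contains a door. Hence the argument of Proposition~\ref{prop:normal} gives controls that capture the attacker before its distance from $\Omega$ falls below $1/K$.
\end{proof}

\begin{corollary}
Let the payoff be the attacker's distance from $\Omega$ at capture or arrival, as in \cite{Lyu}, or its least distance from $\Omega$ up to that time. It is PSPACE-hard to distinguish the states where the attacker can guarantee payoff $0$ from those where the defenders can guarantee at least $1/K$. The same holds with any capture radius smaller than $1/K$.
\end{corollary}

\begin{proof}
For each such radius, a $K$-winning attacker obtains payoff $0$, and $K$-winning defenders obtain at least $1/K$. Apply Theorem~\ref{thm:hard}.
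\end{proof}

\begin{remark}
Theorem~\ref{thm:hard} also limits verification. Unless NP${}={}$PSPACE, no sound system of certificates of polynomial size, checkable in polynomial time, covers all $K$-wins of either side.
\end{remark}

\section{Conclusion}\label{sec:concl}
A reach-avoid game between one attacker and many stronger damped double integrator defenders has been studied in free space. Determining the winner was proved PSPACE-hard. For a point target, with a promised margin and a horizon given in unary, it is PSPACE-complete. The construction also shows that neither coalitions of bounded size nor the open-loop dominance test determine the outcome in general. These are worst-case statements. The number of defenders is a polynomial of high degree, their initial states are carefully tuned, and for $\mu>0$ the plays are short compared with $1/\mu$.

Three questions remain. (1) The results do not give the value of the one-on-one game of \cite{Lyu}. (2) Hardness survives large changes in the attacker's bound, but we do not know whether it survives a fixed relative change in the defenders' bound. (3) It is open whether the game remains hard when all defenders start at rest.

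\appendix
\section{Proof of Lemma~\ref{lem:guard}}\label{app:guard}
Write $\tau=t-L$, $S=MH$ and $\zeta=\tau/S$. Let the two doors be $\bp_1,\bp_2$, with times $T_1,T_2$ and parameters $\zeta_1,\zeta_2\in(0,1]$.

\emph{Step 1: a moving line that touches only the two doors.} Expand
\[
(\zeta-\zeta_1)^2(\zeta-\zeta_2)^2=\zeta^4-a_3\zeta^3+a_2\zeta^2-a_1\zeta+a_0 ,
\]
where $0\le a_0\le1$, $0\le a_1,a_3\le4$ and $0\le a_2\le6$. For $\bx=[x,y]^T$ define
\[
\Lambda(t,\bx)=y+H-\beta a_3(x-H)+\beta H(a_2\zeta^2-a_1\zeta+a_0).
\]
By \eqref{eq:door}, $\Lambda=\beta H(\zeta-\zeta_1)^2(\zeta-\zeta_2)^2$ at every door. This is zero at the two given doors and at least $\beta H/M^4$ at the others.

Along an edge incident to a door, moving away from the door's time, $y$ increases at rate at least $2-\beta$. The other terms of $\Lambda$ change at total rate at most $20\beta$. On an edge incident to no door we have $y\ge0$ and $|x-H|\le H$, so $\Lambda\ge(1-8\beta)H$. Hence, for $L\le t\le T_e$,
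\begin{equation}\label{eq:Lambda}
\Lambda\ge|t-T_i|\ \text{ on the edges incident to door } i=1,2,\qquad
\Lambda\ge\beta M^{12}\ \text{ on all other edges.}
\end{equation}

\emph{Step 2: the initial state.} Put $\kappa=(1+\beta^2a_3^2)^{1/2}$ and $\bn=[-\beta a_3,1]^T/\kappa$, and let $\be$ be a unit vector orthogonal to $\bn$. Define
\[
b_1=-\frac{\beta a_1}{\kappa M},\quad b_2=\frac{\beta a_2}{\kappa M^2H},\quad
V=L\sqrt{\frac{U(U+2b_2)}2},\quad \omega=\frac{2V}{UL}\in[\sqrt2,2],
\]
\[
\theta=\frac{\omega|T_1-T_2|}{L},\qquad m=\frac{UL\theta^2}{8}\,jE,\qquad
b_0=\frac{H(1+\beta a_3+\beta a_0)}{\kappa}-m .
\]
Since $H\le|T_1-T_2|\le MH$ and $H^2E/L=M^8$, we have $M^8\le m=O(M^{11})$. Also
\[
\Lambda(t,\bx)/\kappa-m=\bn^T\bx+b_0+b_1\tau+b_2\tau^2 .
\]
The guard's initial state is $(\bc(0),\dot\bc(0))$, where
\[
\bc(t)=-\big(UL^2/2+UL\tau+b_0+b_1\tau\big)\bn+V\tau\,\be .
\]
This state has polynomial size and is given by rational operations and square roots. The function $\bc$ is affine, so it is the center of the reachable disc. The components of $\bx-\bc(t)$ along $\bn$ and $\be$ are
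\[
R_n=UL^2/2+UL\tau+P,\qquad R_e=\be^T\bx-V\tau,\qquad\text{where } P=\bn^T\bx+b_0+b_1\tau .
\]

Let $0\le\tau\le S$ and $\|\bx\|\le4H$. Then $R_n=\frac{UL^2}2(1+O(S/L))$ and $R_e^2=V^2\tau^2+O(LS^2)$. Hence $\|\bx-\bc\|=R_n+V^2\tau^2/(UL^2)+O(S^3/L)$. Since $V^2/(UL^2)=U/2+b_2$ and $S^3=o(L)$,
\begin{equation}\label{eq:gap}
\|\bx-\bc(t)\|-Ut^2/2=\Lambda(t,\bx)/\kappa-m+o(1).
\end{equation}
Let $\bnu(t,\bx)$ be the unit vector along $\bx-\bc(t)$. Its signed angle from $\bn$ is
\begin{equation}\label{eq:angle}
\arctan(R_e/R_n)=-\omega\tau/L+O(S^2/L^2).
\end{equation}

\emph{Step 3: proof of (a).} For $t\ge L$, the claim follows from \eqref{eq:Lambda}, \eqref{eq:gap} and $m=O(M^{11})$.

Let $t\le L$, and let $\bx$ be within distance $6$ of the maze. All layers up to time $L$ are ordinary, so $\|\bx\|\le3H$. Since $b_1\tau\ge0$, we also have $H\le P=O(L)$. We use $U^2L^2/2\le V^2\le U^2L^2$ and the identity
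\[
L^2(2t-L)^2+2L^2(L-t)^2-t^4=(L-t)^3(t+3L),
\]
whose triple root corresponds to the cusp of the MRR. They give
\[
\|\bx-\bc(t)\|^2-\frac{U^2t^4}4\ \ge\ \frac{U^2}4(L-t)^3(t+3L)+UL(2t-L)P-6ULH(L-t).
\]
If $L-t\le L/10$, the last two terms add up to at least $(0.8-0.6)UL^2H>0$. Otherwise the first term is at least a constant times $L^4$, and the others are $O(L^3)$. In both cases $\bx$ lies outside the reachable disc.

\emph{Step 4: proof of (b).} Let $t^+=(j+\frac1{10})E$, and fix the guard's control $\bu$ on $[0,t^+]$. Suppose door $i$ is not abandoned. Then some continuation brings the guard, at a time $t_i\ge L$, within distance $6$ of the point $\bx$ of an edge incident to this door. By \eqref{eq:Lambda} and \eqref{eq:gap}, $|t_i-T_i|\le2m$.

Put $\bnu_i=\bnu(t_i,\bx)$. The guard's displacement from $\bc(t_i)$ along $\bnu_i$ is at least $\|\bx-\bc(t_i)\|-6\ge Ut_i^2/2-m-7$. By \eqref{eq:sol},
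\[
\int_0^{t_i}(t_i-s)\big(U-\bnu_i^T\bu(s)\big)\,ds\le m+7 .
\]
The integrand is nonnegative, so $(L-t^+)\int_0^{t^+}(U-\bnu_i^T\bu)\,ds\le m+7$. If neither door is abandoned, adding the two inequalities gives
\[
Ut^+(L-t^+)\big(2-\|\bnu_1+\bnu_2\|\big)\le2(m+7).
\]
By \eqref{eq:angle} and $m/H=O(M^{-5})$, the angle between $\bnu_1$ and $\bnu_2$ is $\theta(1+O(M^{-5}))$. Hence $2-\|\bnu_1+\bnu_2\|=\frac{\theta^2}4(1+O(M^{-5}))$, and the left side equals
\[
2m\Big(1+\frac1{10j}\Big)\big(1+O(M^{-5})\big).
\]
This exceeds $2(m+7)$, because $j\le M$ and $m\ge M^8$. The contradiction proves (b).

\emph{Step 5: proof of (c).} Let $t^-=(j-\frac1{10})E$. Let $\bar\bnu$ be the unit bisector of the two vectors $\bnu(T_i,\bp_i+2\bn)$. The guard applies $U\bar\bnu$ on $[0,t^-]$.

Suppose it then chooses the door $\bp$ with time $T$, and write $\bnu=\bnu(T,\bp+2\bn)$. Its nominal control after $t^-$ is the constant $\bd$ that brings it to $\bp+2\bn$ at time $T$. Put $\rho_2=(T-t^-)^2/2$ and $\rho_1=T^2/2-\rho_2=Lt^-(1+O(M^{-5}))$. By \eqref{eq:sol} and \eqref{eq:gap},
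\[
\rho_2\bd=\big(U\rho_2-m+O(1)\big)\bnu+U\rho_1(\bnu-\bar\bnu).
\]
By \eqref{eq:angle}, the angle between $\bnu$ and $\bar\bnu$ is $\frac\theta2(1+O(M^{-5}))$. The last term therefore contributes $m(1-\frac1{10j})(1+O(M^{-5}))$ along $\bnu$. So the component of $\rho_2\bd$ along $\bnu$ lies between $U\rho_2-2m$ and $U\rho_2-m/(20M)$. The orthogonal component is $O(Lt^-\theta)$. It increases the norm by $O((t^-\theta)^2)=O(mt^-/L)=o(m/M)$. Thus $\|\bd\|\le U$, and $\bd=U\bn+o(1)$.

On $[T-1,T+1]$ the nominal velocity is $\dot\bc+Ut^-\bar\bnu+(t-t^-)\bd=V\be+o(L)$. The guard uses Lemma~\ref{lem:intercept} with $t_0=T-1$. Suppose the attacker visits the door with speed at most $H$. Then $\dot\bz=-V\be+o(L)$ on this interval, $\|\bz(T)\|\le3$, and $-3\le\bn^T\bz(T)\le-1$.

By \eqref{eq:taylor}, $\bZ(t,T)=O(1)$. Since $V\ge L$, it follows that $s(t)=T+O(1/L)$ and $f(t)=\bn^T\bZ(t,T)+o(1)$. In particular, (i) holds. Since $-\bn^T\ddot\bz\ge12-o(1)$, \eqref{eq:taylor} gives $f(T-1)\ge-3+6-o(1)>0$. If $s(t)=t$, then $t=T+O(1/L)$, and $f(t)=\bn^T\bz(T)+o(1)\le-\frac12$. So (ii) holds, and the attacker is captured. \qed

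\section{Proof of Theorem~\ref{thm:member}}\label{app:member}
Continue all trajectories to time $K$, regardless of capture, and put
\[
\Psi=\min_{0\le t\le K}\max\Big\{\dist(\bx_A(t),\Omega),\ \frac1K-\min_{s\le t,\ j}\|\bx_A(s)-\bx_j(s)\|\Big\}.
\]
A $K$-winning attacker guarantees $\Psi=0$, and $K$-winning defenders guarantee $\Psi\ge1/K$. Moving every trajectory by at most $\eta$ changes $\Psi$ by at most $2\eta$.

Let $h=1/(CK^3)$, where $C$ is a large integer constant. Consider the finite game with payoff $\Psi$ in which, on each time step of length $h$, first the attacker and then the defenders choose constant admissible controls from $h\mathbb Z^2$.

The kernel $\phi$ in \eqref{eq:sol}, extended by zero to negative arguments, is $1$-Lipschitz and at most $K$ on $[0,K]$. Hence each of the following operations moves a trajectory by $O(K^2h)$ and preserves admissibility: delaying the control by one step, averaging it over each step, and rounding its coordinates toward zero to multiples of $h$.

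A side that $K$-wins plays the finite game as follows. It feeds its strategy with the opponent's controls delayed by one step, averages the output over the current step, and rounds the result. This is legitimate because the strategy is non-anticipative. For large $C$, the finite game thus has value at most $1/(3K)$ if the attacker $K$-wins, and at least $2/(3K)$ if the defenders do. In particular, the two cases exclude each other, for any target and any parameters.

The game tree has depth $2K/h$, and each move has a description of polynomial length. All speeds are $O(K)$, so $\Psi$ can be computed within $1/(10K)$ in polynomial space by sampling the trajectories. A depth-first evaluation of the tree distinguishes the two cases in polynomial space. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
Appendix~\ref{app:member} and Section~\ref{sec:damping} do not depend on the dimension, so it suffices to extend Proposition~\ref{prop:normal}. Constants may now depend on $d$. Place the construction in the plane $\Pi$ of the first two coordinates. Visits and distances from the maze refer to the attacker's projection onto $\Pi$.

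\emph{Interception.} Change the strategy of Lemma~\ref{lem:intercept} so that the defender leaves its nominal trajectory as soon as $\|\bZ(t,s)\|\le3(s-t)^2$ for some $s\ge t$ with $|s-T|\le\frac12$. If $s=t$, this is capture. Otherwise it replays the attacker's control with $\lambda^2=(U-6)/(U-12)$ and adds the constant $2\bZ(t,s)/(s-t)^2$. This is admissible and captures at time $s$.

Suppose (i) and (ii) hold, with $f(t_1)\le-\epsilon$ and with $|\bn^T\dot\bz|\le|\be^T\dot\bz|$ on $[t_0,T+\frac12]$. Integrating from $t_1$ shows that the projection of $\bz$ onto the span of $\be,\bn$ has norm at least $\epsilon/2$ on this interval. The proof of Lemma~\ref{lem:intercept} gives a pair $(t,s)$ at which the projection of $\bZ$ vanishes. By \eqref{eq:taylor} and $\|\ddot\bz\|\le2U$, this pair has $U(s-t)^2\ge\epsilon/2$. Capture follows if the remaining component of $\bZ(t,s)$ has norm at most $\epsilon/U$.

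\emph{Sweepers.} These hypotheses hold in Lemma~\ref{lem:sweep}(b) with $\epsilon=\chi/(4W)$. Replace each sweeper by its translates along a grid of mesh $\epsilon/(Ud)$ covering the ball of radius $2B$ in the orthogonal complement of $\be,\bn$. The pair $(t,s)$ is the same for all translates, and $\|\bx_A(t)+(s-t)\bv_A(t)\|\le2B$. So one translate captures. Lemma~\ref{lem:sweep}(a) persists by projection onto $\Pi$.

\emph{Keeping the attacker near $\Pi$.} Let $1/\eta$ be a large integer constant, and let $\be$ be the second coordinate vector. For each $T\in\eta\mathbb Z\cap[1,T_e]$ and each signed coordinate vector $\bn$ orthogonal to $\Pi$, add a defender with nominal trajectory
\[
W(t-T)\,\be+\big(\tfrac U2(t-T)^2-\eta^2\big)\bn ,
\]
together with its translates as above, for $\epsilon=\eta^2/2$. As in Lemma~\ref{lem:sweep}, $|s(t)-T|\le4B/W$ and $f(0)>0$. When $s(t)=t$, we have $f(t)=\bn^T\bx_A(T)+\eta^2+o(1)$. These defenders therefore capture if $\bn^T\bx_A(T)\le-2\eta^2$.

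They do not endanger an attacker following a route in $\Pi$. For $|t-T|\ge4B/W$ their reachable balls are at distance at least $B$ from it, and otherwise these balls lie in $\{\bn^T\bx\le-\eta^2/2\}$.

\emph{Guards.} Suppose the attacker visits a shut door at time $T$. If the added defenders do not capture it by time $T+\frac32$, its coordinates orthogonal to $\Pi$ are at most $2\eta^2$ in absolute value at all multiples of $\eta$ in $[T-1,T+1]$. Its acceleration is bounded, so these coordinates and their derivatives are $O(\eta)$ on this interval. For small $\eta$, the component of $\bZ$ orthogonal to $\Pi$ is then at most $1/(2U)$. Step 5 of Appendix~\ref{app:guard} supplies the other hypotheses with $\epsilon=\frac12$, so the guard captures.

The proof of Proposition~\ref{prop:normal} keeps the attacker away from $\Omega$ up to time $T+2$, and doors have $T+2\le T_e$, so the defenders' guarantee is unchanged. The attacker's strategy is applied to the projections of the guards onto $\Pi$. For fixed $d$ the number of defenders is still polynomial in $M$. \qed

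\begin{thebibliography}{99}
\bibitem{Isaacs} R.~Isaacs. \emph{Differential Games}. Wiley, 1965.
\bibitem{Dorothy} M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von Moll. One Apollonius circle is enough for many pursuit-evasion games. \emph{Automatica}, 2024. arXiv:2111.09205.
\bibitem{Huang} W.~Huang, L.~Liang, N.~Xu, and F.~Deng. Dominance regions of pursuit-evasion games in non-anticipative information patterns. arXiv:2502.02932, 2025.
\bibitem{Zhao} T.~Zhao and Z.~Ji. Helly numbers of reach-avoid games. arXiv:2612.25999, 2026.
\bibitem{Yan} R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo. Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games. \emph{Automatica}, 2022. arXiv:1909.11881.
\bibitem{Chen} M.~Chen, Z.~Zhou, and C.~J. Tomlin. Multiplayer reach-avoid games via pairwise outcomes. \emph{IEEE Transactions on Automatic Control}, 2017. arXiv:1611.00450.
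\bibitem{Reif} J.~H. Reif and S.~R. Tate. Continuous alternation: The complexity of pursuit in continuous domains. \emph{Algorithmica}, 10, 1993.
\bibitem{Abel} Z.~Abel, H.~Akitaya, E.~D. Demaine, M.~L. Demaine, A.~Hesterberg, J.~S. Ku, and J.~Lynch. Escaping a polygon. arXiv:2007.08965, 2020.
\bibitem{Coon} M.~Coon and D.~Panagou. Control strategies for multiplayer target-attacker-defender differential games with double integrator dynamics. In \emph{IEEE Conference on Decision and Control}, 2017.
\bibitem{Li} S.~Li, C.~Wang, and G.~Xie. Optimal strategies for pursuit-evasion differential games of players with damped double integrator dynamics. \emph{IEEE Transactions on Automatic Control}, 2024.
\bibitem{Lyu} M.~Lyu, R.~Deng, Z.~Shi, and Y.~Zhong. Reach-avoid games for players with damped double integrator dynamics. arXiv:2505.11951, 2025.
\bibitem{Schaefer} T.~J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16, 1978.
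\bibitem{Hearn} R.~A. Hearn and E.~D. Demaine. \emph{Games, Puzzles, and Computation}. A K Peters, 2009.
\bibitem{Gale} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proceedings of Symposia in Pure Mathematics 7, 1963.
\bibitem{Elliott} R.~J. Elliott and N.~J. Kalton. \emph{The Existence of Value in Differential Games}. Memoirs of the American Mathematical Society 126, 1972.
\bibitem{Stockmeyer} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{ACM Symposium on Theory of Computing}, 1973.
\end{thebibliography}

\end{document}
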